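# Two Kinds of Task: Exactly What a Correlation Guarantees About Decision Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator scores $K$ policies on a set of tasks, and its agreement with the real outcomes is reported as a correlation $r$. How much can be lost by using its favourite policy on every task? Viola (2026) found the worst case for two policies, and for three at high correlation. For four or more, that work gave bounds that can lie over twenty points apart. We determine the worst case for every number of policies and every $r\in(0,1)$. With four or more policies, only two kinds of task are needed to reach it. It has a closed form at high correlation and is otherwise the minimum of an explicit function of one variable. We also solve the case of a single task, where a correlation is vacuous exactly when $1-r^2\ge K/\lfloor (K+1)^2/4\rfloor$, and the case of an average of within-task correlations. Finally, we remove the assumption of no ties from the guarantees of Kendall's and Spearman's coefficients. Near perfect agreement, ties multiply the worst regret by $\sqrt2$ and by $(4/3)^{1/3}$, respectively.

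## 1 Introduction

In 1973, Francis Anscombe printed four small data sets that share a correlation of about .82 and look nothing alike (Anscombe, 1973). A reader who is given only the correlation cannot tell which of them lies behind it. A cautious reader would like to know the worst one.

Users of simulators, reward models and language-model judges are in this position. They are told how well an evaluator correlates with real outcomes, and they then let it choose among policies. Viola (2026) defined the *guarantee* of a reported number as the largest loss compatible with it. The main theorem of that paper gives the guarantee of the mean maximum rank violation exactly. It also finds the value at which a Pearson correlation stops guaranteeing anything.

Above that value, the theorem leaves a gap. With eight policies and $r=.88$, the figures of one published validation, it places the worst loss between 70 and 94 points. Its results on rank correlations assume that there are no ties, although success rates from a few trials and scores on a coarse scale tie often. We close the gap and remove the assumption.

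- **The worst case has two kinds of task.** On a hard task, all but two policies fail and the evaluator confuses those two. On an easy task, one policy lags and the evaluator picks it. This yields the exact guarantee for every $K\ge4$; three policies need a separate formula (Theorem 1). In the example, the answer is 84.1 points.
- **A correlation on one task guarantees more.** Its guarantee has a closed form throughout (Theorem 2). On one task, $r=.9$ is vacuous from nineteen policies on, against fifteen when tasks are pooled.
- **Ties weaken a rank correlation by an exact amount.** With five policies, a Kendall coefficient of .99 allows a loss of 35 points without ties and 49 with them (Theorem 3).

## 2 Setting

**Tables and decisions.** We keep the model of Viola (2026). Policy $i$ has a real outcome $p_{it}\in[0,1]$ and a score $y_{it}\in\mathbb R$ on task $t$, for $i\le K$ and $t\le T$. The evaluator's *pick* $i(t)$ is a policy with the top score. Among several, the one with the worst outcome is taken. The regret is
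$$R=\frac1T\sum_{t}\Bigl(\max_i p_{it}-p_{i(t)t}\Bigr).$$
A *point* is a regret of .01.

**Guarantees.** Fix $r\in(0,1)$ and put $\rho=1-r^2$. Let $V_{K,T}(\rho)$ be the supremum of $R$ over pairs of $K\times T$ tables whose Pearson correlation, pooled over all cells, is at least $r$. Put $V_K=\sup_TV_{K,T}$. A statistic whose guarantee is $1$ is *vacuous*.

**From tables to laws.** A *column* is a vector $v\in[0,1]^K$ with a picked entry $i$. Its *loss* is $\ell=\max_jv_j-v_i$. Its *cost* is its squared distance to the vectors that rank $i$ first,
$$d=\min_{c\in\mathbb R}\Bigl[(v_i-c)^2+\sum_{j\ne i}(v_j-c)_+^2\Bigr].\tag{1}$$
A *law* $\nu$ is a finitely supported distribution of columns. With $\bar\lambda$ its mean entry, write $\mathrm{Var}(\nu)=\mathbb E_\nu\sum_j(v_j-\bar\lambda)^2$. Call the law *feasible* if
$$\Phi(\nu):=\mathbb E_\nu d-\rho\,\mathrm{Var}(\nu)\le0.$$

**What is known.** We use the following results of Viola (2026, Prop. 1, Theorem 1 and App. B.1).

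- **(F1)** Let $S>0$ be the centred sum of squares of $p$. Given picks are top-scored by some evaluator with correlation at least $r$ exactly when their total cost is at most $\rho S$. Moreover, $V_K(\rho)$ is the supremum of $\mathbb E_\nu\ell$ over feasible laws.
- **(F2)** For $K\ge3$, $V_K(\rho)=1$ exactly when $\rho\ge\rho_1(K)$, where $\rho_1(K)=(\sqrt{2K-1}+\sqrt{K-1})^2/(2K^2)<2.92/K$.
- **(F3)** $V_K\le B_K$. Before capping at $1$, $B_K$ is the positive root of $(\frac12-\rho)B^2+\rho B=K\rho/4$ for $\rho\le\frac12$, and $K\rho/2$ otherwise. Equality holds for $K=2$, and for $K=3$ with $\rho\le\frac14$.

For $K\ge4$, that paper also proves $V_K\ge\min\{1,2s_K/(2r+s_K)\}$ with $s_K=\sqrt{K\rho/2}$.

## 3 What a reported correlation guarantees

Two expressions cover every $K\ge4$. Put
$$n=K-2,\qquad \kappa=K\rho,\qquad \alpha=\tfrac12-\rho,\qquad \beta=1-\tfrac1K-\rho .$$
For $\kappa<1$, define
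$$\theta=\sqrt{\frac{(1-\kappa)(1-2\rho)}{1-\rho}},\qquad q=\frac{\kappa\,\theta^2}{2(1-\kappa)(1+\theta)^2},\qquad C_K(\rho)=2\sqrt{q(1+q)}-2q.\tag{2}$$
Let $\rho_0(K)$ be the root of $\theta(1-\kappa)=3\kappa-1$ in $(0,1/K)$. It is unique because the left side falls with $\rho$ and the right side rises. Since $0<\theta<1$, it satisfies $\frac13<K\rho_0<\frac12$.

For $\beta>0$, define
$$U_K(\rho)=\min_{0\le z\le1}\frac{\beta z^2+\kappa A(z)^2}{2\bigl(\beta z+\rho A(z)\bigr)},\qquad
A(z)=\begin{cases}\dfrac12+\dfrac{\beta z^2}{4\kappa\alpha},&\beta z<\alpha,\\[2mm] \dfrac12+\dfrac1{4\kappa}-\dfrac{\beta(1-z)^2}{2n\rho},&\beta z\ge\alpha.\end{cases}\tag{3}$$

**Theorem 1 (the exact guarantee of a pooled correlation).** *Let $0<\rho<\rho_1(K)$.*

*(i) For $K\ge4$,*
$$V_K(\rho)=\begin{cases}C_K(\rho),&\rho\le\rho_0(K),\\ U_K(\rho),&\rho>\rho_0(K).\end{cases}$$

*(ii) For $K\ge4$, optimal laws exist. Up to the order of the entries, each mixes exactly two columns,*
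$$(1,\,1-x,\,0,\dots,0)\qquad\text{and}\qquad(1,\,1-\ell,\,1-g,\dots,1-g),$$
*with the second entry picked. Here $0\le2g<\ell\le x\le1$ and $\ell<1$, and $g>0$ exactly when $\rho<\rho_0(K)$.*

*(iii) For $K=3$, let $x_\rho=2\sqrt\rho/(\sqrt\rho+\sqrt{3(1-\rho)})$. Let $\rho_*\approx.3685$ be the unique $\rho\in(\frac14,\frac12)$ at which $x_\rho$ solves $2x^3+4x^2-13x+6=0$. Then*
$$V_3(\rho)=\begin{cases}x_\rho,&\frac14<\rho\le\rho_*,\\ U_3(\rho),&\rho_*<\rho<\frac12,\\ \frac32-\frac3{8\rho},&\frac12\le\rho\le\frac23,\\ \frac{(6\rho+1)^2}{40\rho},&\frac23<\rho<\rho_1(3).\end{cases}$$

Together with (F2) and (F3), this determines $V_K$ on $(0,1)$ for every $K\ge2$.

**Why two kinds of task.** The evaluator may spend a share $\rho$ of the table's variance on mistakes, and a mixture of hard and easy tasks makes that variance large. A mistake costs more on an easy task, where the pick must be scored level with $K-1$ better policies instead of one. The worst table therefore leans toward hard tasks and loses more on them.

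**Corollary 1 (high correlations and finitely many tasks).** *Fix $K\ge4$. As $\rho\to0$,*
$$V_K(\rho)=\sqrt{K\rho/2}-K\rho/4+O(\rho^{3/2}).$$
*For fixed $\rho<\rho_1(K)$, $V_K(\rho)-V_{K,T}(\rho)=O(T^{-2})$ as $T\to\infty$.*

**Correlations computed within a task.** A single task cannot be both hard and easy, so it has its own worst case.

**Theorem 2 (one task, and averages over tasks).** *Let $K\ge3$ and*
$$\eta=\max_{i\in\{2,\dots,K-1\}}\frac{\rho\, i(K-i)}{K-\rho i}.$$

*(i) If $\eta<1$, then $V_{K,1}(\rho)=2\sqrt\eta/(\sqrt\eta+\sqrt{2-\eta})$. Otherwise $V_{K,1}(\rho)=1$, and this happens exactly when $\rho\ge K/\lfloor(K+1)^2/4\rfloor$.*

*(ii) Put $W(c)=V_{K,1}(1-c^2)$ on $(0,1)$, $W=1$ on $[-1,0]$ and $W(1)=0$. Over tables whose within-task correlations average at least $\bar c$, the supremum of the regret is the least concave majorant of $W$, evaluated at $\bar c$.*

**Rank correlations with ties.** We use the usual corrections for ties (Kendall, 1945). Kendall's $\tau_b$ is the number of concordant minus discordant pairs, divided by the geometric mean of the number of pairs untied in $p$ and the number untied in $y$. Spearman's coefficient is the Pearson correlation of the midranks. Both are pooled over all cells.

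**Theorem 3 (rank correlations, ties allowed).** *Fix $K\ge2$ and $\tau,r_{\mathrm S}\in[0,1]$. Over all tables with $\tau_b\ge\tau$, the supremum of the regret is*
$$\min\Bigl\{1,\ K\max\Bigl\{\frac{1-\tau}2,\ \frac{1-\tau^2}{4-2\tau^2}\Bigr\}^{1/2}\Bigr\}.$$
*Over all tables with Spearman coefficient at least $r_{\mathrm S}$, it is*
$$\min\Bigl\{1,\ K\max\Bigl\{\frac{1-r_{\mathrm S}}4,\ \frac{1-r_{\mathrm S}^2}{8-2r_{\mathrm S}^2}\Bigr\}^{1/3}\Bigr\}.$$

Keeping only the first entry of each maximum gives the suprema over tie-free tables (Viola, 2026, Theorem 1(iv)). The second entry is larger when $(\sqrt5-1)/2<\tau<1$, or $\sqrt3-1<r_{\mathrm S}<1$.

## 4 What changes for published validations

Table 1 applies Theorems 1 and 2 to six of the robot validations collected by Viola (2026). At high correlations the exact values lie near the earlier lower bounds. At moderate correlations they can be far from both ends of the earlier interval.

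**Table 1.** Worst regret allowed by a printed correlation. Names, correlations and earlier intervals are from Viola (2026). A dagger marks a correlation printed for one task. The applicable exact value is in bold, rounded to three places.

| validation | $K$ | $r$ | earlier interval | any $T$ | one task |
|---|---|---|---|---|---|
| SimFoundry, Marker in Cup† | 5 | .995 | .144 to .150 | .147 | **.144** |
| SIMPLER, visual matching, move near† | 6 | .855 | .688 to .862 | .793 | **.711** |
| RoboWorld Score, GPT-4o judge | 8 | .989 | .260 to .281 | **.264** | .261 |
| RoboWorld Score, Gemini judge | 8 | .944 | .517 to .620 | **.569** | .530 |
| Veo, nominal scenarios | 8 | .88 | .701 to .936 | **.841** | .737 |
| Veo, large distractor | 5 | .77 | .791 to 1 | **.905** | .817 |

For $K=8$ and $r=.88$, about 65% of the tasks in the worst table are hard. There, one policy always succeeds and the pick always fails. On the remaining tasks the pick succeeds about 45% of the time and every other policy always does.

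## 5 What to publish with a correlation

A validation should say whether its correlation comes from one task, since this moves the guarantee by as much as ten points in Table 1. With a rank correlation, it should say whether the tables contain ties. If it says neither, a reader should use Theorems 1 and 3.

## 6 Related work and limitations

**Correlation and decisions.** The closest work is Viola (2026). We take from it the model, the reduction to laws and the threshold argument that opens Appendix C. Its lower bounds already mix hard and easy columns. Our contribution is to find the optimal mixtures and to prove that no other table does worse. Landesberg (2026) shows empirically that a judge's pooled correlation can hide poor choices within prompts, and that tied scores are common. Ye and Zhang (2026) observe that one swapped pair gives nearly perfect rank agreement with arbitrary regret.

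**Extremal problems with moment constraints.** Convex duality is a standard route to sharp bounds on order statistics from means and variances (Bertsimas, Natarajan and Teo, 2006; see also Papadatos, 2016). The Cauchy–Schwarz step in Appendix B is known from trace bounds on ratios of eigenvalues (Merikoski, Styan and Wolkowicz, 1983). One step in Appendix C is the nonnegativity of the energy distance (Székely and Rizzo, 2013). We include both short arguments.

**Limitations.**

- *Form.* $U_K$ is a one-variable minimum, and we have no expression for it in radicals.
- *Task counts.* The results are exact for $T=1$ and for unrestricted $T$. We do not determine $V_{K,T}$ for each fixed $T\ge2$.
- *Pessimism.* The upper bounds hold under any rule for breaking ties. The tables that attain them break ties against the evaluator and need not resemble real evaluators.

**Conclusion.** The guarantees of the Pearson, Kendall and Spearman coefficients are now exact for every number of policies, with or without ties. A stronger guarantee requires more information than the coefficient and $K$.

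## References

- F. J. Anscombe. Graphs in statistical analysis. *The American Statistician* 27, 1973.
- D. Bertsimas, K. Natarajan and C.-P. Teo. Tight bounds on expected order statistics. *Probability in the Engineering and Informational Sciences* 20, 2006.
- M. G. Kendall. The treatment of ties in ranking problems. *Biometrika* 33, 1945.
- E. Landesberg. When LLM judge scores look good but best-of-N decisions fail. arXiv:2603.12520, 2026.
- J. K. Merikoski, G. P. H. Styan and H. Wolkowicz. Bounds for ratios of eigenvalues using traces. *Linear Algebra and its Applications* 55, 1983.
- N. Papadatos. Maximizing the expected range from dependent observations under mean–variance information. *Statistics* 50, 2016.
- G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 2013.
- M. Viola. Ninety-six percent correct: what an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.
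- H. Ye and G. Zhang. PruneShift: a framework for evaluating decision reliability in structured pruning. arXiv:2608.29765, 2026.

## A The pooled correlation: proof of Theorem 1

We attach a price to each column and show that an optimal law uses only the cheapest columns (A.1). These are governed by two quadratics (A.2), which determine the optimal mixture (A.3 to A.5). Throughout, $K\ge3$, $0<\rho<\rho_1(K)$ and $V=V_K(\rho)$. By (F2), $V<1$.

### A.1 The cheapest columns

For $\lambda\in\mathbb R$ and $\mu>0$, the *price* of a column is
$$\Lambda=d-\rho\sum_j(v_j-\lambda)^2-2\mu\ell .$$
We always write
$$a=1-\lambda,\qquad s=\mu-\rho a,\qquad m=\mu/(1-\rho).$$
A law with mean entry $\bar\lambda$ has
$$\mathbb E_\nu\Lambda=\Phi(\nu)-\kappa(\lambda-\bar\lambda)^2-2\mu\,\mathbb E_\nu\ell.\tag{4}$$
So every feasible law satisfies, for all $\lambda$ and all $\mu>0$,
$$2\mu\,\mathbb E_\nu\ell\le-\mathbb E_\nu\Lambda.\tag{5}$$

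**Lemma 1 (optimal laws use the cheapest columns).** *An optimal law exists. Let $\nu$ be one and $\lambda$ its mean entry. Then $0<\lambda<1$ and $\Phi(\nu)=0$. For some $\mu>0$, every column used by $\nu$ minimises $\Lambda$ over all columns, and the minimum is $-2\mu V$.*

*Proof.* The vectors $(z_1,z_2,z_3)=\mathbb E_\nu(\ell,\ d-\rho\|v\|^2,\ \sum_jv_j)$ form the convex hull of a compact subset of $\mathbb R^3$, which is compact. On it, $\Phi=z_2+\rho z_3^2/K$ is continuous and convex. So an optimal law exists.

The column $(1,0,\dots,0)$ with its first entry picked has $\Phi<0$. Mixing in a little of a column with positive loss shows that $V>0$, and hence $0<\lambda<1$. The same column gives Slater's condition. So for some $\xi\ge0$, $\nu$ maximises $z_1-\xi\Phi$ over all laws, and $\xi\Phi(\nu)=0$. Since $V<1$, we have $\xi>0$.

Put $2\mu=1/\xi$. The derivative of $\Phi-2\mu z_1$ at $\nu$ toward the point mass at a column $v$ is $\Lambda(v)-\mathbb E_\nu\Lambda$, and it is nonnegative for every $v$. So $\nu$ uses only minimisers. Equation (4) gives their price. ∎

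In a column with positive loss, we list a largest entry (the *leader*) first and the pick second. The other $n$ entries are *bystanders*.

**Lemma 2 (three shapes).** *Let $0<\lambda<1$ and $\mu>0$. A minimiser of $\Lambda$ with loss $\ell>0$ is either*

*(a) $(\ell,0,0,\dots,0)$ or $(1,1-\ell,0,\dots,0)$, with sum below $4\lambda$; or*

*(b) $(1,1-\ell,f,\dots,f)$ with $f>\max\{1-\ell/2,\,2\lambda\}$, with sum above $K\lambda$.*

*Proof.* Put
$$G(v,c)=(v_2-c)^2+\sum_{j\ne2}(v_j-c)_+^2-\rho\sum_j(v_j-\lambda)^2-2\mu(v_1-v_2).$$
This is at least the price of $v$ with its second entry picked. Equality holds at the given minimiser when $c$ attains (1). So this pair minimises $G$ over $[0,1]^K\times\mathbb R$. Stationarity in $c$ gives
$$c-v_2=\sum_{j\ne2}(v_j-c)_+,\tag{6}$$
whence $0<(v_1+v_2)/2\le c<v_1\le1$.

*The bystanders are equal.* Each minimises $\phi(f)=(f-c)_+^2-\rho(f-\lambda)^2$ on $[0,1]$. The function $\phi$ is differentiable, strictly concave on $[0,c]$ and strictly convex on $[c,1]$. A minimiser $f\in(0,c]$ would have $\phi'(f)=0$, and concavity would then give $\phi(0)<\phi(f)$. So the only possible minimisers are $0$ and one point $f>c$. If both were minimisers, switching one bystander between them would preserve $G$ but break (6). Hence $\phi$ has a unique minimiser.

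*Case (a): it is $0$.* Then $\phi(0)<\phi(c)$ gives $c<2\lambda$, and by (6) the column's sum is $2c$. Under a common shift of $v_1$, $v_2$ and $c$, the function $G$ is strictly concave. So $v_1=1$ or $v_2=0$.

*Case (b): it is $f>c$.* Then $\phi(f)<\phi(0)$ gives $f>2\lambda$. Since $v_1\ge f$, the sum exceeds $2(K-1)\lambda\ge K\lambda$. If $v_1<1$, a small upward shift of the whole column and of $c$ would lower $G$. So $v_1=1$, and $f>c\ge1-\ell/2$. ∎

### A.2 Two quadratics

Denote the column $(1,1-\ell,1-g,\dots,1-g)$ by $(\ell,g)\in[0,1]^2$. Call it *low* if $g=1$ and *high* if $2g<\ell$; these are the hard and easy tasks. Solving (6) gives $d=\ell^2/2+\frac n{2K}(\ell-2g)_+^2$, so
$$\Lambda(\ell,g)=\alpha\ell^2-2s\ell-2\rho a^2+n\Bigl[\frac{(\ell-2g)_+^2}{2K}-\rho(a-g)^2\Bigr].\tag{7}$$
Since $\beta-\alpha=n/(2K)$,
$$\Lambda(\ell,0)=\beta\ell^2-2s\ell-\kappa a^2,\qquad \Lambda(x,1)=\alpha x^2-2sx+n\rho(2a-1)-\kappa a^2.\tag{8}$$
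The remaining shape in Lemma 2, $(\ell,0,\dots,0)$, has price
$$\Lambda(\ell,1)+2\rho(1-2\lambda)(1-\ell).\tag{9}$$

*The low quadratic.* Put $\delta=a-m$. For $\rho<\frac12$, the minimum of $\Lambda(x,1)$ in (8) over real $x$ is
$$\Lambda^{\mathrm L}=-(1-\rho)\Bigl[2m^2+\frac{2\rho\,\delta^2}{1-2\rho}\Bigr]-n\rho\lambda^2,\qquad\text{at}\quad x=2m-\frac{2\rho\,\delta}{1-2\rho}.\tag{10}$$

*The high quadratic.* On high columns, (7) agrees with the quadratic obtained by dropping the positive part. Its second derivative in $g$ is $2n(2-\kappa)/K$, and its Hessian has determinant $4n(1-\kappa)(K-\kappa)/K^2$. So it is strictly convex for $\kappa<1$ and indefinite for $\kappa>1$. With $b=a-g$, its derivative in $g$ vanishes exactly when
$$\ell-2g=\kappa b,\qquad\text{that is,}\qquad(2-\kappa)g=\ell-\kappa a.\tag{11}$$
Given (11), its derivative in $\ell$ vanishes exactly when $\ell-g=m$. At such a stationary point, with value $\Lambda^{\mathrm H}$,
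$$\delta=(1-\kappa)b,\qquad \ell=2m-\kappa b,\qquad \Lambda^{\mathrm H}=-(1-\rho)\bigl[2m^2+\kappa b\delta\bigr].\tag{12}$$
If instead a high column has $\ell=1$ and satisfies (11), then $f=1-g$ has $2f-1=\kappa(f-\lambda)$. Substituting this in (7) gives
$$\Lambda(1,g)-\Lambda(1,1)=\tfrac{n\rho}2\,(2f\lambda-f+\lambda).\tag{13}$$

*Balancing the two.* Let $\kappa<1$. By (10) and (12),
$$\Lambda^{\mathrm L}-\Lambda^{\mathrm H}=n\rho\,(\delta^2/\theta^2-\lambda^2).$$
The equation $\delta=\theta\lambda$ says that $\lambda=\lambda(m):=(1-m)/(1+\theta)$. For this $\lambda$, both minima equal $-2(1-\rho)[m^2+q(1-m)^2]$. By (5), every feasible law on low and high columns therefore has
$$\mathbb E_\nu\ell\le m+q(1-m)^2/m\qquad\text{for all }m>0.\tag{14}$$
The right side has its unique minimum, $C_K(\rho)$, at $m^*=\sqrt{q/(1+q)}$.

At $m=m^*$ and $\lambda=\lambda(m^*)$, the stationary point of the high quadratic has
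$$(1-\kappa)g=m-\kappa a=\frac{m(1+\theta-\kappa)-\kappa\theta}{1+\theta}.$$
Since $1/m^2=1+1/q$, this has the sign of
$$(1+\theta-\kappa)^2-\kappa^2\theta^2(1+1/q)=(1+\theta)(1-\kappa)\bigl[\theta(1-\kappa)-(3\kappa-1)\bigr].$$
Hence, at this stationary point,
$$\operatorname{sgn}g=\operatorname{sgn}(\rho_0-\rho).\tag{15}$$

### A.3 Laws that mix low and high columns

**Lemma 3 (mixed laws).** *Let $\beta>0$. Suppose an optimal law has mean entry $\lambda<\frac12$, uses only low and high columns with positive loss, and uses both kinds. Then it uses exactly one low column $(x,1)$ and one high column $(\ell,g)$, with $\ell\le x$ and $\ell<1$. If $g>0$, then $\rho<\rho_0(K)$. If $g=0$, then $V=U_K(\rho)$.*

*Proof.* Take $\mu$ from Lemma 1.

*Step 1: low columns lose at least as much.* Let the law use a low column $(x,1)$ and a high column $(\ell,g)$. Both are minimisers, so
$$\Lambda(x,1)+\Lambda(\ell,g)\le\Lambda(\ell,1)+\Lambda(x,g).$$
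By (7), this reads $(\ell-2g)^2\le(x-2g)_+^2$. Hence $\ell\le x$.

*Step 2: a count.* Suppose every low column used has loss $1$, and every high column used has bystanders at least $f>0$. Let $w$ be the weight of the low columns. The mean column sum gives $(1-w)nf\le K\lambda-1<n\lambda$. Each low column costs $\frac12$, and $\mathrm{Var}\le Ka\lambda$, so feasibility gives $w/2\le\kappa a\lambda$. Therefore
$$1-\lambda/f<2\kappa a\lambda.\tag{16}$$

*Step 3: the law uses a high column $(\ell,g)$ with $g>0$.* Minimality in $g$ gives (11) and $\kappa\le2$. If $\kappa=2$, then (11) would give $\ell=2a>1$. So $\kappa<2$, and (11) gives $\kappa a<\ell\le1$.

Suppose $\ell=1$. By Step 1, every low column used has loss $1$. By (11), no high column used has a larger $g$. So (16) holds with $f=1-g$. Both $(1,g)$ and $(1,1)$ are minimisers, so (13) gives $1-\lambda/f=2\lambda$. Then (16) says $\kappa a>1$, a contradiction.

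Thus $\ell<1$, and $(\ell,g)$ is an interior local minimum of the high quadratic. This forces $\kappa\le1$, so $\alpha>0$ and the low column $(x,1)$ is unique. By Lemma 2, all high columns used have bystanders above $2\lambda$. If $x=1$, then (16) would give $\frac12<2a\lambda$, which is false. So $0<x<1$ and $\Lambda^{\mathrm L}=\Lambda^{\mathrm H}$.

This excludes $\kappa=1$, where (10) and (12) give $\Lambda^{\mathrm H}=-2(1-\rho)m^2>\Lambda^{\mathrm L}$. So $\kappa<1$, and strict convexity makes the high column unique.

Now $b=(1-g)-\lambda>0$, so $\delta>0$, and $\Lambda^{\mathrm L}=\Lambda^{\mathrm H}$ gives $\lambda=\lambda(m)$. Lemma 1 then gives $V=m+q(1-m)^2/m$. By (14), $m=m^*$. By (15), $\rho<\rho_0$.

*Step 4: every high column used has $g=0$.* Since $\beta>0$, (8) shows that there is only one, $(\ell,0)$. If $\ell=1$, Step 1 would give $V=1$. So $0<\ell<1$ and $s=\beta\ell>0$. The low loss maximises $2sx-\alpha x^2$ on $[0,1]$. It is unique, because this function is strictly concave if $\alpha>0$ and increasing otherwise.

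For any $z\in[0,1]$, definition (3) is equivalent to
$$n\rho\,(2A(z)-1)=\max_{0\le x\le1}(2\beta zx-\alpha x^2)-\beta z^2 .$$
Taking $x=z$ shows that $A(z)\ge\frac12$. When $s=\beta z$, the two functions in (8) have equal minima on $[0,1]$ exactly when $a=A(z)$. The common minimum is then $-\beta z^2-\kappa A(z)^2$, and $\mu=\beta z+\rho A(z)>0$.

Applying (5) with these parameters bounds $V$ by the ratio in (3), for every $z$. The parameters of Lemma 1 are those with $z=\ell$, and they give equality. So $V=U_K(\rho)$. ∎

### A.4 Four or more policies

Fix an optimal law, with $\lambda$ and $\mu$ as in Lemma 1. The first two observations hold for every $K\ge3$.

*The mean entry is at most $\frac12$.* Suppose $\lambda>\frac12$. Shape (b) of Lemma 2 is then impossible. By (9), every minimiser with positive loss is $(\ell,0,\dots,0)$. A column with zero loss has $d=0$, so it is a minimiser only if all its entries vanish. Thus $\lambda\le1/K$, a contradiction.

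*A column with zero loss forces $V\ge K/4$.* Such a column has price at least $-\kappa a^2=\Lambda(0,0)$. If the law uses one, then $(0,0)$ is a minimiser. By (8), $s\le0$, that is, $\mu\le\rho a$. So $V=\kappa a^2/(2\mu)\ge Ka/2\ge K/4$.

*Proof of Theorem 1(i) and (ii).* Let $K\ge4$. Since $V<1$, every column used has positive loss. Shape (a) has sum below $4\lambda\le K\lambda$, and shape (b) has sum above $K\lambda$. The mean sum is $K\lambda$, so both occur. Shape (b) forces $\lambda<\frac12$, and then (9) shows that every column of shape (a) used is low. By (F2), $K\beta=K-1-\kappa>0$. So Lemma 3 applies. For $\rho\ge\rho_0$, it gives $g=0$ and $V=U_K$.

Now let $\rho\le\rho_0$. By (14), $V\le C_K$. To attain this bound, take $m=m^*$ and $\lambda=\lambda(m^*)$, so that $\delta=\theta\lambda>0$ and $b>0$. Let $x$ and $(\ell,g)$ minimise the two quadratics.

These define a low and a high column. Indeed, $g\ge0$ by (15), and (10) to (12) give
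$$2g<\ell=2m-\frac{\kappa\,\delta}{1-\kappa}<2m-\frac{2\rho\,\delta}{1-2\rho}=x<2m<1,$$
where the last step uses $q<\kappa/2<\frac14$. The high column has sum $K\lambda+(K-\kappa)b>K\lambda$. The low column has sum
$$2-x=2\lambda\Bigl(1+\sqrt{\tfrac{(1-\kappa)(1-\rho)}{1-2\rho}}\Bigr)<4\lambda\le K\lambda.$$
So some mixture $\nu$ of the two has mean entry $\lambda(m^*)$.

Now vary $m$, pricing this fixed law at $\lambda(m)$ and $\mu=(1-\rho)m$. By (4), its mean price exceeds the common minimum of the two quadratics by
$$\Phi(\nu)-\kappa\bigl(\lambda(m)-\lambda(m^*)\bigr)^2+2(1-\rho)\bigl[m^2+q(1-m)^2-m\,\mathbb E_\nu\ell\bigr].$$
This is nonnegative and vanishes at $m^*$. So its derivative vanishes there, which gives $\mathbb E_\nu\ell=2(1+q)m^*-2q=C_K$. Its value at $m^*$ then gives $\Phi(\nu)=0$. Hence $V=C_K$.

Every optimal law has equality in (14) at $m^*$, so it uses these same two columns. By (15), $g>0$ when $\rho<\rho_0$. ∎

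*Proof of Corollary 1.* The expansion follows from (2) and $q=\kappa/8+O(\rho^2)$.

For the second claim, fix an optimal law. Vary the weight $w\in(0,1)$ of its low column and the loss $\ell\in(2g,1)$ of its high column. The smooth function $\Phi-2\mu\,\mathbb E\ell$ is minimal at the optimum, so there $\partial\Phi/\partial\ell=2\mu(1-w)>0$. By the implicit function theorem, $\Phi=0$ along a smooth curve $\ell(w)$. The regret along this curve has an interior maximum $V$. Rounding $w$ to a multiple of $1/T$ therefore loses $O(T^{-2})$. The rounded law is a table with $T$ tasks, and (F1) applies. ∎

### A.5 Three policies

*Proof of Theorem 1(iii) for $\frac14<\rho<\frac12$.* Write $x=x_\rho$. It increases from $\frac12$ to $\sqrt3-1$ on this range and solves $3x^2=4\rho(1-x+x^2)$. This equation says that the single column $(1,1-x,0)$ has $\Phi=0$. So $V\ge x>\frac12$. By (F3), $V<\frac34$.

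By A.4, an optimal law has $\lambda\le\frac12$ and uses no column with zero loss. If $\lambda=\frac12$, it uses only shape (a), whose sum is at most $2-\ell$. This gives $\frac32\le2-V$, which is false. So $\lambda<\frac12$, and by (9) all columns used are low or high. They are not all high, because high minimisers have sum above $3\lambda$. Two cases remain.

- All are low. Since $\alpha>0$, there is only one, and $\Phi=0$ gives $V=x_\rho$.
- Both kinds occur. Since $\rho>\frac14>\rho_0(3)$, Lemma 3 gives $g=0$ and $V=U_3$.

In either case the law uses only columns with $g\in\{0,1\}$.

To decide between the two values, take $a=(1+x)/3$ and $s=\alpha x$. These are the only parameters that Lemma 1 can give for the single column. Under them it is the cheapest low column, and its price is $-2\mu x$ by (4). From (8),
$$\min_{0\le\ell\le1}\Lambda(\ell,0)-\Lambda(x,1)=\frac{\alpha x^2}{6\beta}-\frac{\rho(2x-1)}3=\frac{x^2(2-x)(2x^3+4x^2-13x+6)}{4(1-x+x^2)(8-8x-x^2)}.$$
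On $[\frac12,\sqrt3-1]$ the cubic decreases from a positive to a negative value, and the other factors are positive. For $\rho\le\rho_*$ the difference is nonnegative, so (5) gives $V\le x_\rho$. For $\rho>\rho_*$ the single column is not a minimiser, so the second case holds.

*Proof for $\frac12\le\rho<\rho_1(3)=(7+2\sqrt{10})/18$.* We choose parameters with $\frac13<\lambda\le\frac12$. For these, no high minimiser has $g>0$. Indeed, $\kappa>1$ would force $\ell=1$, and (13) would give $\lambda\le f/(1+2f)<\frac13$. Columns with zero loss have price at least $\Lambda(0,0)$. So, by Lemma 2 and (9), the least price is attained by one of the two functions in (8).

For $\rho\le\frac23$, take $\lambda=1/(4\rho)$ and $s=0$. The two functions exceed $-\kappa a^2$ by $\beta\ell^2\ge0$ and $-\alpha(1-x^2)\ge0$. So (5) gives
$$V\le\frac{3a}2=\frac32-\frac3{8\rho}.$$
Put weight $3a/2<1$ on $(1,0,0)$ and the rest on $(1,1,1)$. This law has regret $3a/2$, mean entry $\lambda$, and $\mathbb Ed=3a/4=3\rho a\lambda=\rho\,\mathrm{Var}$. It attains the bound.

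For $\rho>\frac23$, take $\lambda=\frac12-\frac1{12\rho}$ and $s=\beta/2$, so that $\mu=\frac5{12}$. Both functions in (8) are concave, and at the endpoints they exceed $-\kappa a^2$ by $0$ or $\frac16$. So (5) gives
$$V\le R_0:=\tfrac{18}5\rho a^2=\frac{(6\rho+1)^2}{40\rho}<1 .$$
Put weights $3a-R_0$, $2R_0-3a$ and $1-R_0$ on $(1,0,0)$, $(1,0,1)$ and $(1,1,1)$. All are positive, the second being $3a(6\rho-4)/5$. This law has regret $R_0$ and mean entry $\lambda$. The three costs are $\frac12$, $\frac23$ and $0$, so $\mathbb Ed=\frac56R_0-\frac a2=3\rho a\lambda=\rho\,\mathrm{Var}$. It attains the bound. ∎

## B Correlations within a task: proof of Theorem 2

*Part (i), upper bound.* Take a column with loss $\ell>0$ and $d\le\rho S$, where $S$ is its centred sum of squares. Shift it so that the leader is $1$ and the pick is $h=1-\ell$. Now choose the bystanders in $[0,1]$ to minimise $d-\rho S$, which stays nonpositive. Let $c$ attain (1). By (6), $0<c<1$.

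With $c$ and the other entries fixed, the objective is differentiable in each bystander and strictly concave on $[0,c]$. As in Lemma 2, each bystander is therefore $0$ or above $c$.

Call the leader, the pick and the nonzero bystanders the *block*. Let $i$ be its size and $Q$ the sum of its squared entries. By (6), $c$ is its mean. Hence
$$d=Q-ic^2,\qquad S=d+\frac{i(K-i)}K\,c^2 .$$
So $d\le\rho S$ is equivalent to
$$\frac{i\,d}{Q}\le\frac{\rho\,i(K-i)}{K-\rho i}.\tag{17}$$
Since $d>0$, this forces $i\le K-1$.

Treat the leader and the pick as one group, and each bystander in the block as its own group. Cauchy–Schwarz over the groups gives
$$\frac{(ic)^2}Q\le\frac{(1+h)^2}{1+h^2}+i-2,\qquad\text{so}\qquad\frac{i\,d}Q=i-\frac{(ic)^2}Q\ge\frac{\ell^2}{1+(1-\ell)^2}.\tag{18}$$
Therefore $\ell^2/(1+(1-\ell)^2)\le\eta$.

*Part (i), attainment.* Let $\ell\in(0,1]$ satisfy this last inequality, and let $i$ attain $\eta$. Put $i-2$ bystanders at $(1+h^2)/(1+h)\le1$ and the rest at $0$. This gives equality in (18), with $d$ read as the block's centred sum of squares. That sum is at least the column's cost, because replacing the block by its mean ranks the pick first. So (17) holds and (F1) allows the column.

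The function $\ell^2/(1+(1-\ell)^2)$ increases from $0$ to $1$ on $[0,1]$, and inverting it gives the formula. Finally, $\eta\ge1$ exactly when $\rho\,i(K+1-i)\ge K$ for some admissible $i$. The largest value of $i(K+1-i)$ is $\lfloor(K+1)^2/4\rfloor$.

*Part (ii).* The function $W$ is continuous and nonincreasing, and its least concave majorant $\widehat W$ is nonincreasing. A task with correlation $c_t$ loses at most $W(c_t)$, so Jensen's inequality gives $R\le\widehat W(\bar c)$.

Conversely, $\widehat W(\bar c)=wW(c_1)+(1-w)W(c_2)$ for some $c_1\le c_2$ and $w\in[0,1]$ with $wc_1+(1-w)c_2=\bar c$. By part (i), some task has correlation at least $c_j$ and loss $W(c_j)$; for $c_j=1$, use perfect scores. Take $\lfloor wT\rfloor$ copies of the first task, fill the table with the second, and let $T\to\infty$. ∎

## C Rank correlations with ties: proof of Theorem 3

Ties change the denominator of each coefficient as well as its numerator. We control both through one parameter $z\in[0,1]$ and then use the following *endpoint rule*. If $L_0,L_1,L_2\ge0$ are affine in $z$, $\gamma\ge0$, and $L_0\le\gamma\sqrt{L_1L_2}$ at both endpoints, then this inequality holds throughout. The reason is that $\sqrt{L_1L_2}$ is concave.

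*Step 1: one threshold (Viola, 2026).* Let $N=KT$ and assume $R>0$. A task's loss is the length of the set of thresholds above its pick's outcome and at or below its leader's. So some threshold separates pick from leader on $M\ge RT$ tasks, and
$$R\le KM/N.\tag{19}$$
Let $u_1,\dots,u_M$ be the picked cells of these tasks and $w_1,\dots,w_M$ their leaders. These are the two *sides*. We have $p(u_j)<p(w_k)$ for all $j,k$, and $y(u_j)\ge y(w_j)$ for all $j$. Call the $M^2$ pairs $\{u_j,w_k\}$ *cross pairs*.

*Step 2: Kendall.* For all $j,k$,
$$\operatorname{sgn}\bigl(y(w_j)-y(u_k)\bigr)\le\operatorname{sgn}\bigl(y(u_j)-y(u_k)\bigr).$$
The right sides sum to zero. So the cross pairs contribute at most zero to the numerator of $\tau_b$.

Let $X=zM^2$ of the cross pairs be tied in score. A score shared by $j$ cells of one side and $k$ of the other ties $jk$ cross pairs. It also ties $\binom j2+\binom k2\ge jk-(j+k)/2$ same-side pairs. So at least $X-M$ same-side pairs are tied in score.

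Let $D$ count the concordant pairs of the whole table that are not cross pairs. Since $2M\le N$,
$$D\le\tbinom N2-M^2-(X-M)\le N^2/2-M^2-X .$$
If $D=0$, then $\tau_b\le0$. Otherwise $\tau_b\le D/\sqrt{(D+M^2)(D+M^2-X)}$, which increases with $D$. With $e=2M^2/N^2\le\frac12$, this is at most
$$\frac{1-e-ez}{\sqrt{(1-ez)(1-2ez)}}.$$
By the endpoint rule, in all cases
$$\tau_b\le\max\Bigl\{1-e,\ \sqrt{\tfrac{1-2e}{1-e}}\Bigr\}.\tag{20}$$
So $\tau_b\ge\tau$ implies $e\le\max\{1-\tau,\ (1-\tau^2)/(2-\tau^2)\}$. With (19), this is the first upper bound.

*Step 3: Spearman, reduction to the two sides.* On any set of cells, the centred midrank of a function $h$ is $\hat h(u)=\frac12\sum_{u'}\operatorname{sgn}(h(u)-h(u'))$. Write $\Delta$ for the difference across an unordered pair of cells. For every function $\psi$,
$$\langle\hat h,\psi\rangle=\tfrac12\sum_{\text{pairs}}\operatorname{sgn}(\Delta h)\,\Delta\psi\le\tfrac12\sum_{\text{pairs}}|\Delta\psi|,\tag{21}$$
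with equality for $\psi=\hat h$. On $L$ cells with tie groups of sizes $t_1,t_2,\dots$, singletons included, we also have the standard identity $\|\hat h\|^2=(L^3-\sum_jt_j^3)/12$.

Let $P,Y$ be the centred midranks of $p,y$ on all cells, and $P_0,Y_0$ those on the $2M$ cells of the two sides. Put $J=\langle P,Y\rangle$ and $J_0=\langle P_0,Y_0\rangle$. By (21),
$$\|P\|^2-J=\tfrac12\sum_{\text{pairs}}|\Delta P|\,\bigl(1-\operatorname{sgn}\Delta p\,\operatorname{sgn}\Delta y\bigr).$$
Every term is nonnegative, and $|\Delta P|\ge|\Delta P_0|$ on pairs from the $2M$ cells. The same holds for $Y$. Hence
$$\|P\|^2-J\ge\|P_0\|^2-J_0\ge0,\qquad\|Y\|^2-J\ge\|Y_0\|^2-J_0\ge0 .$$
Tie groups only shrink when cells are removed, so $\|P\|^2-\|P_0\|^2\le\Omega:=(N^3-8M^3)/12$. It follows that $J\le\Omega+J_0$.

If $J\le0$, the coefficient is nonpositive. For $J>0$, the ratio $J/\sqrt{(J+D_1)(J+D_2)}$ is nondecreasing in $J$ and nonincreasing in $D_1,D_2\ge0$. Taking $D_1=\|P\|^2-J$ and $D_2=\|Y\|^2-J$ bounds the Spearman coefficient by
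$$\frac{\Omega+J_0}{\sqrt{(\Omega+\|P_0\|^2)(\Omega+\|Y_0\|^2)}}.\tag{22}$$

*Step 4: Spearman, two bounds on $J_0$.* Let $P'$ be the centred midrank of $p$ within each side. Then $P_0=P'-M/2$ on the $u$'s and $P_0=P'+M/2$ on the $w$'s. So
$$\|P_0\|^2=M^3/2+\|P'\|^2,\qquad\|P'\|^2\le M^3/6 .$$

First, $J_0\le2\|P'\|^2$. Let $\pi$ take the value $\pi_j=\frac12(P'(u_j)+P'(w_j))$ on both $u_j$ and $w_j$. Then
$$\langle P_0-\pi,Y_0\rangle=\tfrac12\sum_j\bigl(P_0(w_j)-P_0(u_j)\bigr)\bigl(Y_0(w_j)-Y_0(u_j)\bigr)\le0 .$$
By (21), the triangle inequality and the equality case of (21) on each side,
$$J_0\le\langle Y_0,\pi\rangle\le2\sum_{j<k}|\pi_j-\pi_k|\le2\|P'\|^2 .$$

Second, $J_0\le\frac12\|Y_0\|^2$. Since $\sum_jY_0(w_j)\le\sum_jY_0(u_j)$, (21) on each side gives
$$J_0\le\langle P',Y_0\rangle\le\tfrac12\sum_{\text{same-side pairs}}|\Delta Y_0| .$$
Consider a level that $Y_0$ exceeds on $j$ cells of one side and $k$ of the other. It separates $j(M-j)+k(M-k)$ same-side pairs and $j(M-k)+k(M-j)$ cross pairs. The second count exceeds the first by $(j-k)^2$. Integrating over the level shows that same-side pairs carry at most half of $\sum_{\text{pairs}}|\Delta Y_0|=2\|Y_0\|^2$. This proves the second bound.

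Write $\max\{J_0,0\}=zM^3/3$. The two bounds give
$$0\le z\le1,\qquad\|P_0\|^2\ge M^3/2+zM^3/6,\qquad\|Y_0\|^2\ge2zM^3/3 .$$
With $e=2M^3/N^3\le\frac14$, (22) is therefore at most
$$\frac{1-4e+2ez}{\sqrt{(1-e+ez)(1-4e+4ez)}}.$$
By the endpoint rule, the Spearman coefficient is in all cases at most
$$\max\Bigl\{1-2e,\ \sqrt{\tfrac{1-4e}{1-e}}\Bigr\}.\tag{23}$$
So $e\le\max\{(1-r_{\mathrm S})/2,\ (1-r_{\mathrm S}^2)/(4-r_{\mathrm S}^2)\}$. With (19), this is the second upper bound.

*Step 5: tightness.* The tie-free tables of Viola (2026, Theorem 1(iv)) approach the value given by the first entry of each maximum in the theorem.

For the second entry, fix $\gamma\in(0,1)$ and $\zeta\in(0,\frac12)$, and let $M=\lfloor\gamma T\rfloor$. Build the tables as follows.

- On $M$ tasks, one policy has outcome $1-\zeta$ and another has outcome $\zeta$. Both are scored $\frac12$.
- On the other tasks, the leaders have distinct outcomes above $1-\zeta$.
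- All remaining cells have distinct outcomes below $\zeta$.
- Outside the first $2M$ cells, scores equal outcomes.

With ties broken against the evaluator, the regret is $(1-2\zeta)M/T$. Every pair that is untied in score is concordant. Also, $Y$ is $P$ averaged over the $2M$ tied cells, so $\langle P,Y\rangle=\|Y\|^2$. Both coefficients are thus positive, and their squares are
$$\frac{\binom N2-\binom{2M}2}{\binom N2-2\binom M2}\qquad\text{and}\qquad\frac{N^3-N-(8M^3-2M)}{N^3-N-2(M^3-M)} .$$
As $T\to\infty$, the coefficients tend to the second entries of (20) and (23), evaluated at $M/N=\gamma/K$. These entries decrease strictly in $\gamma$. So whenever $\gamma$ is below the value given by the second entry in the theorem, the tables meet the constraint for all large $T$. Letting $\zeta\to0$ and $\gamma$ increase to that value, capped at $1$, completes the proof. ∎
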